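# DitherFace: The Exact Storage–Communication Trade-off for One-Message Scoring of Column-Wise Shared Ternary Templates

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-server face identification system must compute matching scores although neither server's storage reveals the templates. Kim et al. (ICCV 2025) give two such systems for ternary templates and queries with $\beta$ nonzero entries. IDFace stores about $2\log_2\beta$ plaintext bits per template entry and sends about $2\log_2\beta$ per template. Its variant 2PCFace stores 2 bits and sends $2\beta$.

In this study, we determine the optimal trade-off among all schemes that secret-share each column of an arbitrary ternary gallery separately and compute the scores with one message. With $b>\log_2 3$ stored bits per entry and a large gallery, the least communication per template is $\kappa(b)\beta+O(\log\beta)$. Here $\kappa(b)$ is the least capacity of a ternary-input channel with additive integer noise and output entropy at most $b$, time-sharing allowed. We also show that $\kappa(b)\sim \pi e\log_2 e\cdot4^{-b}$ as $b\to\infty$. The lower bound covers nonlinear sharings, yet a linear packing attains it through an exponential-time protocol, DitherFace. Finally, even with interaction, a column-wise scheme that recovers a fraction $\eta$ of the score variance on random sign templates needs $\eta\,4^{-b/\eta}\beta/10$ bits per template.

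## 1. Introduction

Face recognition systems compare templates by inner products, and a leaked template can reveal the face behind it. Biometric template protection (BTP) therefore seeks to compute these inner products without storing templates in the clear. With millions of enrolled identities, every bit stored or sent per template matters.

Kim et al. [1] make this computation practical by converting templates to vectors over $\{0,\pm1\}$. All scores are then obtained as a signed sum of $\beta$ columns of the gallery. Their IDFace packs each column into plaintext slots of an additively homomorphic encryption (AHE) scheme, leaving enough room between entries for the sum to grow. Their 2PCFace [1, Appendix G] instead splits each column into XOR shares. It needs no spare room, but one server must send its shares of all queried columns.

Kim et al. compare the costs of the two designs. This raises a question that the comparison cannot settle: how much communication does each bit of spare room save, when both the encoding and the protocol are chosen optimally?

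### 1.1. Contribution

We answer this question for column-wise sharing and one message. This model contains 2PCFace and, when plaintext bits are counted, IDFace.

Our first result is a protocol, DitherFace. One server adds integer noise to its packed share, and the other server recovers the noisy columns. Although noise occupies room in the packing, it shortens the message, because the sender is free to choose which noise value to use.

Our second result is that DitherFace is optimal at every storage level $b>\log_2 3$, up to an additive $\log_2(2\beta+1)$ bits per template as the gallery grows (Proposition 1). The proof extracts an additive noise channel from an arbitrary one-message scheme, which need not have any algebraic structure. It applies even if the scores have root-mean-square error $o(\sqrt\beta)$. We also find the leading constant of the optimal curve for large $b$ (Proposition 2).

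Our third result is a lower bound for interactive protocols, coarse scores, and encodings that mix blocks of columns (Proposition 3). Within the model, it shows that the plaintext storage of IDFace can shrink by a factor of at most $4+o(1)$ if scores stay exact and communication stays $\beta^{o(1)}$ per template.

### 1.2. Related Works

Encrypting a gallery column by column goes back to HERS [2], and denser packing remains a goal of recent systems such as BioZKFHE [3]. A similar choice arises in private aggregation, where Prio [4] uses shares over a large field and Prio+ [5] uses Boolean shares followed by a conversion. Fosli et al. [6] study the download rate of homomorphic secret sharing. Chen et al. [7] bound message sizes when the aggregator may learn only the sum. We bound the share size and allow the message to reveal anything.

For the fixed choice of XOR shares, our problem is the estimation of Hamming distance, for which linear lower bounds are known [8, 9]. We know of no earlier work that determines the exact curve when the sharing itself is optimized.

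Several of our tools are borrowed.

- Computing on linearly hashed data is due to Körner and Marton [10].
- Cutting a cycle at a smoothly distributed random point underlies [11, 12], and our dithering follows that idea.
- Lemma 1 is a form of the Poisson matching lemma [13]; see also [14].
- The conditioning in Lemma 2 is standard in information complexity [14, 15], and Lemma 4 follows Witsenhausen and Wyner [16].
- Lemma 5 combines entropy increments of random walks [17] with Ball's Markov-type inequality [18]. Its accumulation of information over scales parallels the streaming bound for the coin problem [19].

## 2. Preliminaries

**Notation.** We write $\log$ for $\log_2$ and $[n]=\{1,\dots,n\}$. Entropy, differential entropy and mutual information are $H$, $h$ and $I$, in bits unless stated otherwise. As in [1], $\mathcal Z^d_\beta$ is the set of vectors in $\{0,\pm1\}^d$ with exactly $\beta$ nonzero entries. A *gallery* is a matrix $\mathbf X\in\{0,\pm1\}^{N\times d}$ whose rows are templates and whose columns are $X_1,\dots,X_d$. The scores of a query $\mathbf y\in\mathcal Z^d_\beta$ are the entries of $\mathbf X\mathbf y$.

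We use the following published results.

**Fact 1** ([20, Theorem 4.5.1]). *For a finite channel of capacity $C$, let $r$ be the output law of an optimal input distribution. The output law of each input symbol has KL divergence at most $C$ from $r$.*

**Fact 2** ([21]). *A continuous function $F(P,w)$ on a product of two simplices, concave in $P$ and convex in $w$, satisfies $\max_P\min_wF=\min_w\max_PF$.*

**Fact 3** (Entropy power inequality [22]). *In nats, independent real variables with finite differential entropies satisfy $e^{2h(X+Y)}\ge e^{2h(X)}+e^{2h(Y)}$.*

**Fact 4** ([23]). *Let $S_t$ be a sum of $t$ i.i.d. integer variables with finite variance $\sigma^2>0$ and maximal span 1. In nats, $H(S_t)-\frac12\ln(2\pi e\sigma^2t)\to0$.*

## 3. BTP from Split Storage Schemes

### 3.1. Split Storage Scheme

Following [1], we call the two servers $\mathcal S_{local}$ and $\mathcal S_{key}$.

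**Definition 1 (Split Storage Scheme).** A scheme with *storage* $b$ and *communication* $c$ consists of two procedures, which may use common public coins.

- $\mathsf{Share}$ maps each column $X_j$, using fresh private randomness, to a pair $(A_j,B_j)$ from finite sets. $\mathcal S_{local}$ stores $A_j$, which takes at most $2^{bN}$ values, and $\mathcal S_{key}$ stores $B_j$. For every value of the public coins, neither the law of $A_j$ nor the law of $B_j$ depends on $X_j$.
- In $\mathsf{Score}$, both servers receive $\mathbf y\in\mathcal Z^d_\beta$ and exchange at most $cN$ bits. Then $\mathcal S_{key}$ outputs an estimate $\hat{\mathbf s}\in[-\beta,\beta]^N$ of $\mathbf X\mathbf y$.

The scheme is *one-message* if only $\mathcal S_{local}$ speaks.

The $N$ entries of a column may be encoded jointly and nonlinearly. Neither the size of $B_j$ nor the running time is restricted.

### 3.2. IDFace and 2PCFace as Instances

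Once the query is known, 2PCFace is a one-message scheme with $b=2$ and $c=2\beta$.

Now consider a system that encodes each column into a finite abelian group, encrypts it, applies a query-dependent group homomorphism under encryption, and decodes the result by any rule. Replace encryption by a one-time pad in the group, so that $A_j$ is the padded encoding and $B_j$ is the pad. $\mathcal S_{local}$ sends the homomorphism applied to $(A_j)_j$, and $\mathcal S_{key}$ subtracts its value on $(B_j)_j$. The result is a one-message scheme whose costs are the plaintext sizes of the original system.

For IDFace with digit base $\beta+1$, this gives $b=c=2\log(\beta+1)$. Our lower bounds thus apply to such additive uses of encryption. They do not apply to systems that multiply ciphertexts.

## 4. Proposed Method: DitherFace

DitherFace has two ingredients, a random packing and a noise source.

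### 4.1. Random Packing

IDFace multiplies the entries of a column by successive powers of a base. We use random multipliers instead. Choose a prime $Q\in[2^{bN-1},2^{bN}]$ and a public uniform $\gamma\in\mathbb Z_Q^N$, and set
$$\mathsf{Pack}(z)=\langle\gamma,z\rangle \bmod Q .$$
To share a column, draw $B_j$ uniformly from $\mathbb Z_Q$ and put $A_j=B_j+\mathsf{Pack}(X_j)$. A vector with small entries can be unpacked with high probability whenever it lies in a known list much smaller than $Q$.

### 4.2. Noise Sources

**Definition 2 (Trade-off Curve).** A *noise source* is a pair $(Z,T)$ of finitely supported random variables with $Z\in\mathbb Z$. Its capacity is
$$\mathsf C(Z|T)=\max_V I(V;V+Z\mid T),$$
where $V\in\{0,\pm1\}$ is independent of $(Z,T)$. For $b\ge\log3$, define
$$\kappa(b)=\inf\big\{\mathsf C(Z|T):\ H(Z|T)+\mathsf C(Z|T)\le b\big\}.$$

The variable $T$ allows time-sharing between noise laws. The constrained quantity equals $\max_VH(V+Z|T)$. It is always at least $\log 3$, with equality for $Z=0$.

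Time-sharing between two sources averages $H(Z|T)$ and gives at most the average capacity. Hence $\kappa$ is finite, non-increasing and convex, and so it is continuous for $b>\log3$.

### 4.3. Assembling the Protocol

Fix a source with conditional law $p(z|t)$ and capacity $\mathsf C$, and suppose that $b_0:=H(Z|T)+\mathsf C<b$. Fact 1, applied to the channel $v\mapsto(T,v+Z)$, gives finitely supported laws $r(\cdot|t)$ such that every $v\in\{0,\pm1\}$ satisfies
$$\mathbb E\log\frac{p(Z|T)}{r(v+Z|T)}\le\mathsf C,\qquad \mathbb E\log\frac1{r(v+Z|T)}\le b_0. \tag{1}$$

Fix $0<\zeta\le(b-b_0)/2$, and let $T_{ij}$ be public independent copies of $T$. Given $\mathbf y$, number the queried columns $1,\dots,\beta$ and multiply both shares of column $j$ by $y_j$. Then $A_j-B_j=\mathsf{Pack}(V_j)$ with $V_j=y_jX_j$, and the goal is $\sum_jV_j$.

1. $\mathcal S_{local}$ forms the law $\mu$ of $(A_j+\mathsf{Pack}(Z_j))_{j\le\beta}$, for independent $Z_{ij}\sim p(\cdot|T_{ij})$. $\mathcal S_{key}$ forms the law $\nu$ of $(B_j+\mathsf{Pack}(W_j))_{j\le\beta}$, for independent $W_{ij}\sim r(\cdot|T_{ij})$.
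2. Using Lemma 1 of Appendix A, $\mathcal S_{local}$ samples $u\sim\mu$ and conveys it with $\ell=\lceil(\mathsf C+3\zeta)N\beta\rceil$ bits.
3. $\mathcal S_{local}$ draws $(Z_j)_j$ from its conditional law given $u$, and also sends $\sum_jZ_j \bmod (2\beta+1)$.
4. For each $j$, $\mathcal S_{key}$ finds a vector $w_j$ with $\mathsf{Pack}(w_j)=u_j-B_j$ in the list
$$\mathcal L_j=\Big\{w:\prod_i r(w_i|T_{ij})\ge2^{-(b_0+\zeta)N}\Big\}.$$
It outputs $\sum_jw_j-\sum_jZ_j$, reduced modulo $2\beta+1$ into $[-\beta,\beta]^N$. If some search fails, it outputs zero.

Steps 2 and 3 form a single message. The output is correct whenever $w_j=V_j+Z_j$ for all $j$.

## 5. Analyses on DitherFace

### 5.1. Efficiency Analysis

Our main result is proved in Appendix A.

**Proposition 1.** *For every $b>\log3$ and $\epsilon>0$, there are $a,\Delta,N_0>0$ such that the following hold for all $1\le\beta\le d$.*

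*(a) For $N\ge N_0$, DitherFace with a suitable source is a one-message scheme with storage $b$ and*
$$c\le(\kappa(b)+\epsilon)\beta+\log(2\beta+1).$$
*For every gallery and query, $\Pr[\hat{\mathbf s}\ne\mathbf X\mathbf y]\le\beta\,2^{-aN}$.*

*(b) For any $N$, suppose that a one-message scheme with storage $b$ satisfies $\mathbb E\|\hat{\mathbf s}-\mathbf X\mathbf y\|^2\le\Delta\beta N$ for every gallery and query. Then*
$$c\ge(\kappa(b)-\epsilon)\beta .$$

A scheme that is exact except with probability $\Delta/(4\beta)$ meets the hypothesis of (b). So as $N\to\infty$, the optimal one-message cost of exact scores with vanishing failure probability lies between $\kappa(b)\beta$ and $\kappa(b)\beta+\log(2\beta+1)$.

Appendix B evaluates the curve for large $b$, where discrete Gaussian noise is asymptotically optimal.

**Proposition 2.** $\displaystyle\lim_{b\to\infty}4^b\kappa(b)=\pi e\log e=12.32\ldots$

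For large $b$, each further stored bit thus divides the leading term of the communication by four. Table 1 gives achievable costs at the query weight $\beta=341$ used in [1].

| Method | Stored bits per entry | Sent bits per template |
|---|---|---|
| 2PCFace [1] | 2 | 682 |
| IDFace [1], plaintext bits | 16.8 | 16.8 |
| DitherFace | 2 | 351 |
| DitherFace | 3 | 108 |
| DitherFace | 4 | 28 |
| DitherFace | 5 | 14 |

*Table 1. Costs for $\beta=341$. The DitherFace rows are upper bounds for sufficiently large $N$, derived in Appendix B.*

**Remarks.** Steps 2 and 4 take exponential time, so DitherFace establishes a limit and is not a practical replacement for IDFace. Part (b) assumes accuracy on all ternary galleries, which both systems of [1] provide. The next bound also holds when every template has a fixed weight.

### 5.2. Accuracy Analysis

One might hope to save much more by accepting coarse scores, interacting, or mixing columns. A scheme has *width* $w$ if Definition 1 is applied to consecutive blocks of $w$ columns, with each $A_j$ taking at most $2^{bNw}$ values.

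**Proposition 3.** *Let $w$ be a power of two dividing $\beta$ and $d$, and let $0<\eta\le1$. Let the first $\beta$ columns of $\mathbf X$ consist of independent uniform signs, and fix the other columns arbitrarily. Suppose that a scheme of width $w$, with any number of rounds, satisfies*
$$\mathbb E\|\hat{\mathbf s}-\mathbf X\mathbf y\|^2\le(1-\eta)\beta N$$
*for every query supported on those $\beta$ columns. Then*
$$c\ \ge\ \frac{\beta}{10w}\,\eta\,4^{-b/\eta}.$$

The proof is in Appendix C. The estimate $\hat{\mathbf s}=0$ has error $\beta N$, so $\eta$ is the fraction of variance recovered. For $\beta\le\alpha\le d$, the fixed columns can be chosen so that every template lies in $\mathcal Z^d_\alpha$.

For $w=1$, $b\ge2\eta$ and large $N$, the bound is tight up to a constant factor and an additive $O(\eta\log\beta)$. To see this, run DitherFace on an $\eta$ fraction of the templates with $b/\eta$ bits per entry, and output zero for the rest. This recovers a fraction $\eta-o(1)$ of the variance.

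If $c$ and $w$ are $\beta^{o(1)}$ and $\eta$ is bounded below, Proposition 3 forces $b\ge(\eta/2-o(1))\log\beta$. For exact scores, this is asymptotically one quarter of the storage of IDFace. By Propositions 1 and 2, DitherFace attains $b=\frac12\log\beta$ with $c=\log\beta+O(1)$ for large $N$.

### 5.3. Security Analysis

In DitherFace, the data stored by either server is uniform and independent of the gallery, and sharing again produces independent data. Theft of one server's storage therefore reveals nothing, as in 2PCFace.

The message is not private. The key server sees noisy versions of the queried columns, and repeated queries can remove the noise. The receiving server of 2PCFace sees these columns without noise, whereas IDFace decrypts only partial scores. Our lower bounds place no condition on what messages reveal, so they also hold for schemes with private messages.

## 6. Conclusion and Further Directions

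For column-wise sharing of ternary galleries and one message, the optimal trade-off between storage and communication reduces to an optimization over scalar integer noise. A random linear packing attains it.

Three questions remain. First, can the curve be attained in polynomial time? Second, does interaction change it? Propositions 2 and 3 limit the gain to a constant factor. Third, does a comparable bound hold when all columns are shared jointly? Proposition 3 loses a factor $w$ and is uninformative in that case.

---

# Supplementary Material

## A. Proof of Proposition 1

The proof uses four lemmas.

- *Lemma 1* implements Step 2 of DitherFace and leads to part (a).
- *Lemma 2* turns a protocol for the whole sum into approximate additive shares, over the reals, of each column.
- *Lemmas 3 and 4* supply a law of gallery entries that is hard for every noise, first for one template and then for $N$.

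### A.1. Proof of Part (a)

**Lemma 1.** *A sender knows a law $\mu$, and a receiver knows a law $\nu$, on the same finite set. With public coins and one $\ell$-bit message, the sender can sample $u\sim\mu$ so that, given $u$, the receiver fails to output $u$ with probability at most $2^{-\ell}\mu(u)/\nu(u)$.*

*Proof.* Give every point $x$ a public $\mathrm{Exp}(1)$ variable $E_x$ and a public uniform $\ell$-bit label, all independent. The sender picks the point $u$ minimizing $E_x/\mu(x)$ and sends its label. The receiver minimizes $E_x/\nu(x)$ among the points with that label.

Then $u\sim\mu$, and the sender's minimum $\tau$ is $\mathrm{Exp}(1)$ and independent of $u$. Given $(u,\tau)$, we have $E_u=\tau\mu(u)$, and $E_x-\tau\mu(x)$ is $\mathrm{Exp}(1)$ for each $x\ne u$. Thus $E_x/\nu(x)\le E_u/\nu(u)$ has probability at most $\nu(x)\tau\mu(u)/\nu(u)$. Independently, the label of $x$ matches with probability $2^{-\ell}$. Sum over $x$ and use $\mathbb E\tau=1$. ∎

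By continuity of $\kappa$, choose a source with $b_0<b$ and $\mathsf C<\kappa(b)+\epsilon/2$. Take $\zeta=\min\{\epsilon/8,(b-b_0)/2\}$. The message has at most $(\mathsf C+3\zeta)N\beta+N\log(2\beta+1)+2$ bits, which gives the claimed $c$ for large $N$.

Fix the gallery and the query. Since $u$ has law exactly $\mu$, the pairs $(Z_{ij},T_{ij})$ produced by Step 3 are independent copies of $(Z,T)$, independent of $\gamma$ and the shares. Implied constants below depend only on the source and $\zeta$.

*Step 2 succeeds.* Condition on $\gamma$, the shares and $(T_{ij})$. Let $\tilde\mu$ be the law of $(V_j+Z_j)_j$, and let $\tilde\nu$ be the law of $(W_j)_j$. The single map $(w_j)_j\mapsto(B_j+\mathsf{Pack}(w_j))_j$ sends these laws to $\mu$ and $\nu$.

Put $L_k=(\mathsf C+k\zeta)N\beta$ and $\mathcal B=\{u:\mu(u)>2^{L_2}\nu(u)\}$. Then $\nu(\mathcal B)\le2^{-L_2}$, so
$$\mu(\mathcal B)\le\tilde\mu\big\{\log(\tilde\mu/\tilde\nu)>L_1\big\}+2^{L_1-L_2}.$$
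After averaging over $(T_{ij})$, the log-ratio is a sum of $N\beta$ independent bounded terms. By (1), each has mean at most $\mathsf C$. Hoeffding's inequality gives $\Pr[u\in\mathcal B]\le2^{-\Omega(N\beta)}$. Outside $\mathcal B$, Lemma 1 fails with probability at most $2^{-\zeta N\beta}$.

*Step 4 succeeds.* By (1) and Hoeffding's inequality, $V_j+Z_j\in\mathcal L_j$ except with probability $2^{-\Omega(N)}$. The list has at most $2^{(b_0+\zeta)N}$ members. Their entries are bounded, so they are distinct modulo $Q$ for large $N$.

Both the list and $V_j+Z_j$ are independent of $\gamma$. Hence each other member has the same packing as $V_j+Z_j$ with probability $1/Q$, and some member does with probability at most $2^{1-\zeta N}$. A union bound over $j$ proves (a). ∎

### A.2. Reduction to One Column

**Lemma 2.** *Let $(V_j,A_j,B_j)_{j\in[n]}$ be independent, finitely supported triples with $V_j\in\mathbb R^m$. Assume that $V_j$ is independent of $A_j$, and also independent of $B_j$. Let $\Pi$ be the transcript of a deterministic protocol of at most $L$ bits between the holders of $A=(A_j)_j$ and $B=(B_j)_j$. Let $\hat S$ be a function of $(\Pi,B)$. Put $S=\sum_jV_j$ and $U_j=(\Pi,B_{<j},A_{>j})$. Then:*

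*(i) $\sum_j\big[I(V_j;A_j,U_j)+I(V_j;B_j,U_j)\big]\le L$.*

*(ii) There are functions $f_j,g_j$ such that the errors $e_j=V_j+f_j(A_j,U_j)-g_j(B_j,U_j)$ satisfy $\sum_j\mathbb E\|e_j\|^2\le\mathbb E\|\hat S-S\|^2$.*

*Proof.* (i) Since $V_j$ is independent of $(B_{\le j},A_{>j})$,
$$I(V_j;B_j,U_j)\le I(A_j,V_j;\Pi\mid B_{\le j},A_{>j})\le I(A_j,V_j;\Pi\mid B,A_{>j},V_{>j}).$$
The second step holds because $(B_{>j},V_{>j})$ is independent of $(A_j,V_j)$ given $(B_{\le j},A_{>j})$. By the chain rule, these terms sum to at most $H(\Pi|B)$. Symmetrically, $\sum_jI(V_j;A_j,U_j)\le H(\Pi|A)$.

Given the earlier bits, each transcript bit is determined by its speaker's input. Therefore $H(\Pi|A)+H(\Pi|B)\le L$.

(ii) Consider the decreasing $\sigma$-fields $\mathcal F_j=\sigma(\Pi,B,A_{>j},V_{>j})$ for $0\le j\le n$, and put $M_j=\mathbb E[\sum_{k\le j}V_k\mid\mathcal F_j]$.

Each transcript $\pi$ corresponds to a rectangle $\mathcal A_\pi\times\mathcal B_\pi$ of inputs. Given $\mathcal F_j$, the probability that $(A_{\le j},V_{\le j})=(a_{\le j},v_{\le j})$ is therefore proportional to
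$$\mathbf 1[(a_{\le j},A_{>j})\in\mathcal A_\Pi]\prod_{k\le j}P_k(v_k,a_k,B_k),$$
where $P_k$ is the law of the $k$-th triple. So $M_j$ depends only on $(\Pi,B_{\le j},A_{>j})$. We may thus write $M_j=g_j(B_j,U_j)$ and $M_{j-1}=f_j(A_j,U_j)$.

With these choices, $e_j=\mathbb E[S|\mathcal F_{j-1}]-\mathbb E[S|\mathcal F_j]$. These martingale differences are orthogonal and sum to $S-\mathbb E[S|\Pi,B]$, whose mean square is at most $\mathbb E\|\hat S-S\|^2$. ∎

### A.3. A Hard Law for the Entries

As $\kappa$ is convex and non-increasing and $b>\log3$, there is $\lambda\ge0$ such that
$$\kappa(b')+\lambda b'\ \ge\ \Lambda:=\kappa(b)+\lambda b\qquad\text{for all }b'\ge\log3. \tag{2}$$

**Lemma 3.** *There is a law $P$ on $\{0,\pm1\}$ such that $V\sim P$ and every independent, finitely supported integer variable $Z$ satisfy*
$$(1+\lambda)H(V+Z)-H(Z)\ge\Lambda. \tag{3}$$

*Proof.* For each $Z$, the laws $P$ satisfying (3) form a closed set. By compactness, it suffices to handle finitely many variables $Z_1,\dots,Z_k$.

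A probability vector $w$ on $[k]$ defines a source with $T\sim w$ and $Z=Z_T$. The function $F(P,w)=(1+\lambda)H(V+Z|T)-H(Z|T)$ is continuous, concave in $P$, and affine in $w$. With $b'=H(Z|T)+\mathsf C(Z|T)$, inequality (2) gives
$$\max_PF(P,w)=\mathsf C(Z|T)+\lambda b'\ge\kappa(b')+\lambda b'\ge\Lambda.$$
By Fact 2, a single $P$ has $F(P,w)\ge\Lambda$ for all $w$, and in particular for the point masses. ∎

**Lemma 4.** *Let $V\sim P^N$, let $Z\in\mathbb Z^N$ be finitely supported and independent of $V$, and let $W=V+Z$. Then $(1+\lambda)H(W)-H(Z)\ge N\Lambda$.*

*Proof.* We have $H(W)=\sum_iH(W_i|W_{<i})$ and
$$H(Z)=\sum_iH(Z_i|Z_{<i},V_{<i})\le\sum_iH(Z_i|W_{<i}).$$
The entry $V_i$ is independent of $(Z_i,W_{<i})$. Apply (3) conditionally on $W_{<i}$ and sum over $i$. ∎

### A.4. Proof of Part (b)

Let $\mathbf y$ be $1$ on the first $\beta$ coordinates. Let the corresponding columns $V_1,\dots,V_\beta$ have i.i.d. entries of law $P$, and set the other columns to zero.

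By averaging, we can fix the public coins, the private coins of $\mathsf{Score}$, and the shares of the other columns so that the mean square error remains at most $\Delta\beta N$. Lemma 2 now applies. Writing $\iota_j=I(V_j;B_j,U_j)$, it gives
$$\sum_j\iota_j\le cN,\qquad\sum_j\mathbb E\|e_j\|^2\le\Delta\beta N. \tag{4}$$

Fix $j$ and drop it from the notation. The transcript depends only on the shares held by $\mathcal S_{local}$, so $U-A-(V,B)$ is a Markov chain. It follows that $V$ is independent of $(A,U)$, and that
$$\iota=I(V;U|B)\le I(V,A,B;U)=I(A;U). \tag{5}$$

Next we round the real additive shares to integers. Let $D$ be uniform on $[0,1)^N$ and independent of everything else, and put
$$Z=\lfloor f(A,U)+D\rfloor,\qquad W=V+Z,\qquad R=W-\lfloor g(B,U)+D\rfloor .$$
The vector $V$ is independent of $(Z,U,D)$, and $W$ is a function of $(B,R,U,D)$. Hence
$$H(W|U,D)-H(Z|U,D)=I(V;W|U,D)\le\iota+H(R). \tag{6}$$
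Also $H(Z|U,D)\le H(A|U)$. Adding this to (6) and using (5), we obtain
$$H(W|U,D)\le H(A)+H(R)\le bN+H(R). \tag{7}$$

Add $\lambda$ times (7) to (6). By Lemma 4, applied conditionally on $(U,D)$, the resulting left side is at least $N\Lambda$. Restoring the index, we conclude that
$$N\kappa(b)\le\iota_j+(1+\lambda)H(R_j). \tag{8}$$

It remains to bound the rounding terms. For real $x,x'$ and a uniform $D_0\in[0,1)$, we have $\mathbb E|\lfloor x+D_0\rfloor-\lfloor x'+D_0\rfloor|=|x-x'|$. As $V_j$ is integral, this gives $\mathbb E|R_{ij}|=\mathbb E|e_{ij}|$ for each entry. By (4) and Cauchy–Schwarz, the average of these quantities over $i,j$ is at most $\theta:=\sqrt\Delta$, which we take below 1.

Comparing the law of $R_{ij}$ with the law on $\mathbb Z$ proportional to $\theta^{|k|}$ gives
$$H(R_{ij})\le\log\frac{1+\theta}{1-\theta}+\mathbb E|R_{ij}|\log\frac1\theta .$$
Summing (8) over $j$ therefore yields
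$$\frac c\beta\ge\kappa(b)-(1+\lambda)\Big(\log\frac{1+\theta}{1-\theta}+\theta\log\frac1\theta\Big).$$
Since $\lambda$ depends only on $b$, the last term is at most $\epsilon$ for sufficiently small $\Delta$. ∎

## B. Proof of Proposition 2

Entropies and capacities in this appendix are in nats.

**Upper bound.** For $s\ge1$, Poisson summation gives
$$\Theta:=\sum_{k\in\mathbb Z}e^{-k^2/2s^2}=\sqrt{2\pi}\,s\,\vartheta(s),\qquad\vartheta(s)=\sum_{k\in\mathbb Z}e^{-2\pi^2s^2k^2}.$$
The function $\vartheta$ decreases to 1, and $\log\vartheta(1)<10^{-8}$. The discrete Gaussian law $e^{-k^2/2s^2}/\Theta$ has second moment $s^3\frac{d}{ds}\ln\Theta\le s^2$.

Let $Z$ have this law conditioned on $|k|\le K$, with normalizing sum $\Theta_K$. Then $\mathbb EZ=0$, $\mathbb EZ^2\le s^2$, and $H(Z)=\ln\Theta_K+\mathbb EZ^2/(2s^2)$. For every independent ternary $V$, comparison with the discrete Gaussian gives
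$$H(V+Z)\le\ln\Theta+\frac{\mathbb EZ^2+1}{2s^2}.$$
So the capacity is at most $1/(2s^2)+\ln(\Theta/\Theta_K)$. Letting $K\to\infty$ and converting to bits, we find that
$$\kappa(b)\le\frac{\log e}{2s^2}\quad\text{whenever}\quad b\ge\frac12\log(2\pi es^2)+\frac{\log e}{2s^2}+\log\vartheta(s). \tag{9}$$
As $b\to\infty$, we may take $s^2=(1-o(1))4^b/(2\pi e)$. This proves the upper bound.

**Lower bound.** Fix $\sigma^2\in(0,1)$, and let $V$ be the symmetric ternary variable of that variance. Let $S_t=V_1+\dots+V_t$ be a sum of independent copies, and let $Z$ be an independent, finitely supported integer variable. By data processing,
$$H(Z+S_k)-H(Z+S_{k-1})=I(V_k;Z+S_k)\le I(V;V+Z).$$
Hence $H(Z+S_t)-H(Z)\le t\,I(V;V+Z)$.

Let $D,D'$ be independent uniform variables on $[0,1)$. Data processing and the Gaussian maximum-entropy bound give
$$\begin{aligned}h(Z+S_t+D+D')-H(Z+S_t)&=I(D';Z+S_t+D+D')\le I(D';S_t+D+D')\\&\le\tfrac12\ln\big(2\pi e(\sigma^2t+\tfrac16)\big)-H(S_t)=:\delta_t .\end{aligned}$$
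By Fact 4, $\delta_t\to0$. Applying Fact 3 to $Z+D$ and $S_t+D'$, we obtain
$$t\,I(V;V+Z)\ge\tfrac12\ln\big(1+e^{2H(S_t)-2H(Z)}\big)-\delta_t .$$

The right side is convex and decreasing in $H(Z)$. Any source admissible for $\kappa(b)$ has $H(Z|T)\le b\ln2$. Averaging over $T$ therefore gives
$$t\,\kappa(b)\ln2\ge\tfrac12\ln\big(1+4^{-b}e^{2H(S_t)}\big)-\delta_t .$$
Take $t=\lceil\tau4^b\rceil$ for a fixed $\tau>0$. By Fact 4,
$$\liminf_{b\to\infty}4^b\kappa(b)\ln2\ge\frac{\ln(1+2\pi e\sigma^2\tau)}{2\tau}.$$
Let $\tau\to0$ and then $\sigma^2\to1$. ∎

**Values in Table 1.** A fair bit $Z$ has entropy and capacity equal to one bit, so $\kappa(2)\le1$. Taking $s^2=2.5,\ 13.9,\ 58$ in (9) gives $\kappa(3)<0.2886$, $\kappa(4)<0.0520$ and $\kappa(5)<0.0125$. The table follows from Proposition 1(a) and $\log683<9.42$.

## C. Proof of Proposition 3

With interaction or large errors, the rounding argument no longer produces independent additive noise. We instead run a random walk that alternately resamples the two shares. Its position after $s$ steps retains information of order $1/s$ per entry about the first step, and the share must be large enough to hold the sum of these amounts.

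**Lemma 5.** *Let $V,A,B,U$ be finitely supported. Suppose that $V\in\mathbb R^m$ is symmetric, that $\mathbb E\|V\|^2=m$, and that $\mathbb Ee^{\langle\theta,V\rangle}\le e^{\|\theta\|^2/2}$ for all $\theta$. In nats, suppose that $H(A)\le\rho m$, and write*
$$I(V;A,U)+I(V;B,U)=\iota m,\qquad\min_{f,g}\mathbb E\|V+f(A,U)-g(B,U)\|^2=(1-\eta)m .$$
*If $\eta>0$, then $\iota\ge\eta\,e^{-2\rho/\eta}/(3e^{3/2})$.*

*Proof.* Let $\xi$ have the law of $V$, let $O$ be any finitely supported variable, and let $\theta(O)$ be any vector function. The Donsker–Varadhan inequality, applied for each value of $O$, gives
$$I(\xi;O)\ge\mathbb E\langle\xi,\theta(O)\rangle-\tfrac12\mathbb E\|\theta(O)\|^2. \tag{10}$$

*The walk.* Regard the values of $(A,U)$ and of $(B,U)$ as two disjoint sides of a state space. Let $(Y_0,\xi,Y_1)$ equal $((A,U),V,(B,U))$ or $((B,U),-V,(A,U))$, each with probability $1/2$. The pair $(Y_0,Y_1)$ is exchangeable, so it defines a stationary reversible chain with transition operator $\mathsf K$. Continue this chain to $Y_2,Y_3,\dots$ with fresh randomness. Since $V$ is symmetric, $\xi$ has the law of $V$ on either side, and $I(\xi;Y_0)=\iota m/2$.

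Let $\phi$ equal the minimizing $f$ on the first side and the minimizing $g$ on the second. Put $\Gamma_s=\phi(Y_s)-\phi(Y_0)$. The normal equations of the least-squares problem state that
$$\mathbb E[\xi-\Gamma_1|Y_0]=\mathbb E[\xi-\Gamma_1|Y_1]=0. \tag{11}$$
With inner products taken under the stationary law, we therefore have
$$2\langle\phi,(1-\mathsf K)\phi\rangle=\mathbb E\|\Gamma_1\|^2=\eta m,\qquad\|(1-\mathsf K)\phi\|^2=\mathbb E\big\|\mathbb E[\xi|Y_0]\big\|^2\le\iota m .$$
The last inequality is (10) with $\theta=\mathbb E[\xi|Y_0]$.

*Information about the first step.* The spectrum of $\mathsf K$ lies in $[-1,1]$, where $1-x^k\le k(1-x)$. Hence
$$\mathbb E\|\Gamma_s\|^2=2\langle\phi,(1-\mathsf K^s)\phi\rangle\le s\eta m .$$
By (11) and the Markov property, $\xi-\Gamma_1$ is orthogonal to $\phi(Y_0)$ and to $\phi(Y_s)$. Since $1+x^{s-1}\ge2-s(1-x)$ on $[-1,1]$,
$$\mathbb E\langle\xi,\Gamma_s\rangle=\mathbb E\langle\Gamma_1,\Gamma_s\rangle=\langle\phi,(1-\mathsf K)(1+\mathsf K^{s-1})\phi\rangle\ge\eta m-s\iota m .$$
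Apply (10) with $O=(Y_0,Y_s)$ and $\theta=\Gamma_s/s$, and subtract $I(\xi;Y_0)$. This gives
$$I(\xi;Y_s|Y_0)\ge\frac{\eta m}{2s}-\frac32\iota m. \tag{12}$$

*Summing over scales.* Put $J_s=I(Y_0;Y_s)$. By the Markov property and stationarity,
$$I(\xi;Y_s|Y_0)\le H(Y_s|Y_0)-H(Y_s|Y_1)=J_{s-1}-J_s .$$
The walk preserves $U$ and alternates sides, so $J_t\ge\ln2+H(U)$. Also $J_1=\ln2+H(U)+I(A;B|U)$. Thus $J_1-J_t\le H(A)\le\rho m$.

Sum (12) over $2\le s\le t$ and use $\sum_{s\le t}1/s\ge\ln t+\frac12$. For every $t\ge1$, we get
$$\rho\ge\frac\eta2\Big(\ln t-\frac12\Big)-\frac32(t-1)\iota .$$
Letting $t\to\infty$ shows that $\iota>0$. Taking $t=\lceil\eta/(3\iota)\rceil$ gives $\rho\ge\frac\eta2\big(\ln\frac{\eta}{3\iota}-\frac32\big)$, which is the claim. ∎

*Proof of Proposition 3.* Let $\mathbf G$ be a $w\times w$ Hadamard matrix, and put $n=\beta/w$ and $m=Nw$. For $k\in[w]$, let the $k$-th query equal the $k$-th column of $\mathbf G$ on each of the first $n$ blocks. Run $\mathsf{Score}$ on all $w$ queries, using at most $wcN$ bits in total.

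For the $j$-th block $\mathbf X_{(j)}$ of the gallery, put $V_j=\mathbf X_{(j)}\mathbf G/\sqrt w\in\mathbb R^m$. This is an orthogonal image of $m$ independent signs, so it meets the conditions on $V$ in Lemma 5. The $w$ outputs, divided by $\sqrt w$, estimate $\sum_jV_j$ with mean square error at most $(1-\eta)\beta N=(1-\eta)mn$.

Fix the coins and the remaining shares as in Appendix A.4, and apply Lemma 2. Let $\eta_j\in[0,1]$ and $\iota_j$ be the parameters of Lemma 5 for $(V_j,A_j,B_j,U_j)$. Then
$$\frac1n\sum_j\eta_j\ge\eta,\qquad m\sum_j\iota_j\le wcN\ln2 .$$

The function $\psi(x)=x4^{-b/x}$, with $\psi(0)=0$, is convex and increasing. Lemma 5 with $\rho=b\ln2$, followed by Jensen's inequality, gives
$$wcN\ln2\ge\frac{m}{3e^{3/2}}\sum_j\psi(\eta_j)\ge\frac{N\beta}{3e^{3/2}}\,\psi(\eta).$$
Since $3e^{3/2}\ln2<10$, the proposition follows. ∎
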